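# The Exact Fairness–Throughput Frontier of Selfish Channel Selection under Monotone Access Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the channel selection game of Xu, Wang, Wu, Anpalagan and Yao, secondary users outnumber the channels and share each channel equally. With negligible contention overhead, every pure Nash equilibrium has Jain's fairness index at least 8/9, but it may deliver only about half of the available throughput. We determine how far these guarantees can be improved by redesigning contention. We allow every access rule that is local (it depends only on the channel's label and its contenders) and monotone (no user gains when another joins). For each $J\in(0,1)$, we find the largest fraction $\eta^*(J)$ of the available throughput that such a rule can guarantee at pure equilibria together with index $J$, in the worst case over user populations and channels. In particular, $\eta^*(8/9)=0.638\ldots$ and $\eta^*(0.96)=0.517\ldots$, so both guarantees can be improved at once. The optimal rule uses the number of contenders on a channel and the order of their addresses, but no channel statistics. The converse holds even if the best equilibrium may be selected.

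**Index Terms**—Opportunistic spectrum access, channel selection game, Jain's fairness index, price of anarchy, protocol design.

## I. INTRODUCTION

When secondary users choose channels selfishly, the contention protocol determines both how a channel is divided and which channels are used. Xu et al. [1] study the protocol in which all users have the same access probability. They prove that a pure Nash equilibrium (NE) exists and that, with negligible overhead, Jain's fairness index (JFI) [2] at every pure NE is at least 8/9. Their simulations show a throughput gap on heterogeneous channels, which they regard as inherent in the NE solution. They leave the optimization of access probabilities open.

We ask how much of this gap is unavoidable at a given level of fairness. Throughput is lost when users crowd onto a good channel and leave weaker ones empty. Whether anyone leaves depends on the smallest share of the crowded channel, while the JFI depends on all shares. This suggests lowering the smallest share. However, if arrivals may never benefit existing users, these reductions accumulate as the channel fills. We solve the resulting design problem exactly.

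The contributions are as follows.

- For every $J\in(0,1)$, we construct a local monotone rule under which a pure NE exists, and every pure NE has JFI at least $J$ and efficiency at least $\eta^*(J)$, defined in (5).
- We prove that no local monotone rule does better in the worst case, even at its best pure NE. The bound covers rules that distinguish between users, differ between channels, or waste time deliberately.
- We find the exact frontier for symmetric monotone rules. We also show that constant user- and channel-dependent access probabilities cannot improve either guarantee of [1] while keeping the other positive, when overhead is negligible.

Section II reviews related work and Section III defines the problem. Section IV gives the optimal rule, and Section V gives the converse bounds. Section VI evaluates the frontier and Section VII concludes.

## II. RELATED WORK

The efficiency guarantee 1/2 for equal sharing is an instance of Vetta's bound for valid utility games [3]. The price of anarchy of cognitive access games is studied in [4]. For proportional sharing with user- and resource-dependent weights, [5] proves an efficiency bound whose worst case is again 1/2. These works analyze given sharing rules.

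Designing local sharing rules for good equilibria is the subject of [6]–[8], where ordering the users is a standard device. We borrow that device. Strict priority is fully efficient in our game, but its JFI can be arbitrarily close to zero. Gairing [9] obtains efficiency $1-1/e$ in covering games with payoffs that need not add up to the welfare. Here the payoffs are the throughput, so anything withheld is lost.

The tradeoff between efficiency and JFI is studied for centralized allocation in [10]. To our knowledge, it has not been determined for equilibria under an optimally designed rule.

Our monotonicity condition is population monotonicity [11]. The reduction to order-invariant rules by Ramsey's theorem follows an idea familiar from distributed computing [12]. The quadratic used to bound the JFI comes from the standard proof of the Kantorovich inequality.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

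### A. System model

Users have addresses and channels have labels, both positive integers. A *system* consists of any $N$ users and any $M$ channels with $N>M>1$, together with a value $w_m>0$ for each channel. As in [1], $w_m=\theta_mR_m$ is the idle probability times the rate, and it is the same for all users.

An *access rule* specifies shares $g_m(n,S)\ge0$ for every channel $m$, finite set of users $S$, and $n\in S$, subject to $\sum_{n\in S}g_m(n,S)\le1$. Rules are local by definition: they do not depend on the values, on $N$, or on the users of other channels.

Users obey the rule and choose channels selfishly. If $S_m$ is the set choosing channel $m$, its *load* is $s_m=|S_m|$, and user $n\in S_m$ has expected throughput

$$u_n=w_m\,g_m(n,S_m).\tag{1}$$

An NE is a profile in which no user can increase (1) by changing channel. All equilibria in this article are pure.

A rule is *monotone* if $g_m(n,T)\le g_m(n,S)$ whenever $n\in S\subseteq T$. It is *lossless* if the shares always sum to one, and *symmetric* if the contenders on a channel always have equal shares.

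The rules of [1, Remark 1] have shares $f(s)/s$ with $f$ decreasing, so they are symmetric and monotone. If user $n$ instead contends on channel $m$ with a constant probability $p_{nm}\in(0,1)$, and overhead is negligible, we obtain the monotone rule

$$g_m(n,S)=\frac{x_{nm}}{\sum_{k\in S}x_{km}},\qquad x_{nm}=\frac{p_{nm}}{1-p_{nm}}.\tag{2}$$

### B. Problem formulation

Since $N>M$, an ideal scheduler obtains throughput $\sum_mw_m$. The efficiency and the JFI of a profile are

$$E=\frac{\sum_nu_n}{\sum_mw_m},\qquad F=\frac{(\sum_nu_n)^2}{N\sum_nu_n^2}.\tag{3}$$

*Definition 1:* Let $0<\eta\le1$ and $0<J<1$. A rule *permits* $(\eta,J)$ if every system has an NE with $E\ge\eta$ and $F\ge J$. It *guarantees* $(\eta,J)$ if, in addition, every NE of every system satisfies both bounds.

Given $J$, define $\rho>1$, $\beta>0$, $\alpha$ and $\varphi$ by

$$\frac{4\rho}{(1+\rho)^2}=J,\quad \frac{2(e^\beta-1)}{\beta}=1+\rho,\quad \alpha=1+\beta,\quad \varphi=\min_{s=1,2,\ldots}\frac{\rho^{s-1}}{s}.\tag{4}$$

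We will show that the frontier for monotone rules is

$$\boxed{\eta^*(J)=\frac{\alpha\varphi}{1+\alpha\varphi}.}\tag{5}$$

The minimum in (4) is attained at $s_0=\lceil1/(\rho-1)\rceil$. In particular, $\varphi=1$ for $J\le8/9$. From $\beta+\beta^2/2<e^\beta-1<\beta e^\beta$ we obtain

$$1+\rho<2e^\beta,\qquad \frac{2\rho}{1+\rho}<2-e^{-\beta}<\alpha<\rho.\tag{6}$$

## IV. AN OPTIMAL ACCESS RULE

### A. Rule description

A user has *rank* $i$ on a channel if its address is the $i$th smallest there. A rule is *rank-based* if the user of rank $i$ among $s$ contenders has a share $g(i,s)$ that depends on nothing else. For such a rule, write

$$\ell_s=\min_ig(i,s),\qquad f_s=\sum_ig(i,s).$$

A rank-based rule is *ordered* if $g(i,s)$ is positive and nonincreasing in each argument. An ordered rule is monotone, and $\ell_s=g(s,s)$ is nonincreasing.

The *capped rule* distributes the total

$$f_s=s\varphi\rho^{1-s}\quad(s\le s_0),\qquad f_s=1\quad(s\ge s_0)\tag{7}$$

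as evenly as possible subject to a cap on each rank:

$$g(i,s)=\min\left\{c_s,\frac1{\alpha(i-1)}\right\}.\tag{8}$$

Here $1/0=\infty$, and $c_s$ is the unique level at which the shares sum to $f_s$. By (4), $f_s\le1$. The smallest share is

$$\ell_s=\min\left\{\frac{f_s}s,\frac1{\alpha(s-1)}\right\}.\tag{9}$$

For $s\le s_0$ we have $\alpha(s-1)\le\rho(s-1)<s$. Hence no cap binds and $c_s=\varphi\rho^{1-s}$. For $s\ge s_0$ the total is constant, so adding a contender lowers $c_s$. The capped rule is therefore ordered.

*Remark 1:* With negligible overhead, (8) is realized by making each contender's access odds proportional to its share, as in (2). The winner then uses a fraction $f_s$ of the slot. Each user must know its rank and the load of its own channel, which is more information than [1] assumes. Section IV-C gives a weaker rule that needs neither.

### B. Analysis of NE

Call the loads *balanced* if $w_{m'}\ell_{s_{m'}+1}\le w_m\ell_{s_m}$ for every channel $m'$ and every occupied channel $m$. Step 1 below is the greedy procedure of [1], applied to the smallest shares.

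---

**Algorithm 1: Construction of an NE for an ordered rule**

1. Start with zero loads. Repeat $N$ times: increase the load of a channel maximizing $w_m\ell_{s_m+1}$.
2. Using the final loads, create seats $(m,i)$, $1\le i\le s_m$, with values $w_mg(i,s_m)$.
3. Sort the seats by nonincreasing value, keeping each channel's seats in increasing order of $i$.
4. Give the $k$th seat to the user with the $k$th smallest address.

---

**Theorem 1.** *For every ordered rule and every system:*

*(a) Algorithm 1 returns an NE.*

*(b) At any NE, with $\lambda=\min_nu_n$,*

$$w_m\ell_{s_m+1}\le\lambda\ \text{ for all }m,\qquad w_m\ell_{s_m}\ge\lambda\ \text{ if }s_m\ge1.\tag{10}$$

*(c) Suppose $w_m\ell_s\ne w_{m'}\ell_{s'}$ for all $m\ne m'$ and $s,s'\le N$. Then from every profile some sequence of strictly improving unilateral moves reaches an NE.*

*Proof:* (a) The values selected in Step 1 are nonincreasing, so the loads are balanced. The holder of seat $(m,i)$ has rank $i$ on $m$. Suppose user $n$ moves to $m'$ and has rank $i'$ there.

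If $i'\le s_{m'}$, seat $(m',i')$ belongs to a user with a larger address. Hence

$$w_{m'}g(i',s_{m'}+1)\le w_{m'}g(i',s_{m'})\le u_n.$$

Otherwise $n$ receives $w_{m'}\ell_{s_{m'}+1}$, which is at most $u_n$ by balance.

(b) The second inequality is the definition of $\lambda$. A worst-off user would receive at least $w_m\ell_{s_m+1}$ on any other channel $m$. On its own channel, $\lambda=w_m\ell_{s_m}\ge w_m\ell_{s_m+1}$. This gives the first inequality.

(c) While a pair $m,m'$ violates balance, move the last-ranked user of $m$ to $m'$. This benefits the mover and increases $\sum_m\sum_{k\le s_m}w_m\ell_k$, so balanced loads are reached.

Now suppose user $n$ can improve by moving from $m$ to $m'$, whose loads are $s$ and $s'$. Make this move. The last-ranked user $z$ on $m'$ then receives $w_{m'}\ell_{s'+1}<w_m\ell_s$. Thus $z\ne n$, and $z$ strictly improves by moving to $m$. Make that move too.

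The loads are restored, users with addresses below $n$ are unaffected, and $n$ has gained. The throughput vector, listed by address, has increased lexicographically. Repetition therefore ends at an NE. ∎

**Theorem 2.** *The capped rule guarantees $(\eta^*(J),J)$.*

*Proof:* See Appendix A. ∎

*Remark 2:* Theorem 1(c) says that the game is weakly acyclic, the setting of the payoff-based learning rules in [13]. We make no convergence claim for the learning automata of [1] under the new rule.

### C. A rule that needs neither ranks nor loads

Let users contend with equal probabilities. Each winner announces its address and withdraws, until three users have won or none remains. If there are three winners, the one with the largest address transmits with probability 1/4, and each other one with probability 3/8. Otherwise the first winner transmits.

**Proposition 1.** *If the overhead of this procedure is negligible, it guarantees $(4/7,8/9)$.*

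*Proof:* The shares are $1/s$ for $s\le2$. For $s\ge3$,

$$g(i,s)=\frac{9-3P}{8s},\qquad P=\frac{(i-1)(i-2)}{(s-1)(s-2)}.$$

We have $g(i,3)\le1/2$ and $g(i,s)-g(i,s+1)=9(1-P)/(8s(s+1))\ge0$. Thus the rule is ordered, with $\ell_s=3/(4s)$ for $s\ge3$.

For every $s\ge1$, we have $g(1,s)\le2\ell_{s+1}$ and $(s-1)\ell_s\le3/4$. By (10), the first inequality puts all throughputs in $[\lambda,2\lambda]$, which gives $F\ge8/9$ as in [1].

There are fewer than $\sum_{m:s_m\ge1}(s_m-1)$ empty channels, each of value at most $\lambda$. By (10) and the second inequality, their total value is at most 3/4 of that of the occupied channels. Hence $E\ge4/7$. ∎

## V. LIMITS OF ACCESS RULE DESIGN

### A. Monotone rules

**Theorem 3.** *If a monotone rule permits $(\eta,J)$, then $\eta\le\eta^*(J)$.*

*Proof:* See Appendix B. ∎

Theorems 2 and 3 determine the frontier. They also show that equilibrium selection cannot move it: the bound applies to every learning algorithm that ends at a pure NE.

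**Corollary 1.** *(a) The largest $\eta$ for which a symmetric monotone rule permits or guarantees $(\eta,J)$ is $\varphi/(1+\varphi)$.*

*(b) If a rule of the form (2) permits $(\eta,J)$, then $\eta\le1/2$ and $J\le8/9$.*

*Proof:* See the end of Appendix B. ∎

### B. Rules that are not monotone

**Theorem 4.** *If a lossless rule, monotone or not, guarantees $(\eta,J)$ with $\eta>1/2$, then $J\le4\eta(1-\eta)$.*

*Proof:* See Appendix C. ∎

At $J=8/9$ the capped rule is lossless and guarantees $0.638\ldots$, while no lossless rule can guarantee more than 2/3.

## VI. NUMERICAL RESULTS AND DISCUSSION

Table I evaluates the two exact frontiers.

**TABLE I. Largest guaranteed efficiency (rounded)**

| Required JFI | Symmetric monotone rules | All monotone rules |
|---|---|---|
| 0.50 | 0.500 | 0.756 |
| 0.75 | 0.500 | 0.693 |
| 8/9 | 0.500 | 0.638 |
| 0.96 | 0.429 | 0.518 |
| 0.99 | 0.309 | 0.350 |

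At $J=8/9$ the departure from equal sharing is mild on lightly loaded channels. Two contenders share equally. Three receive about $(0.358,0.358,0.284)$, and four receive about $(0.270,0.270,0.270,0.189)$.

As an example, take the system from [1, Table I] with seven users and values $(0.2,0.3,0.6,0.9)$, and neglect overhead. Equal sharing gives loads $(0,1,2,4)$ and efficiency 0.9. The capped rule gives loads $(1,1,2,3)$ and efficiency 1. The JFI rounds to 0.980 in both cases.

## VII. CONCLUSION

We determined the worst-case tradeoff between throughput and Jain's index at pure equilibria for all local monotone access rules. At the fairness level 8/9 of [1], guaranteed efficiency can be raised from 1/2 to $0.638\ldots$, and no further within this class. Any gain requires treating contenders unequally, and constant access probabilities do not suffice. The exact frontier without monotonicity remains open.

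## APPENDIX A
## PROOF OF THEOREM 2

Put $q(u)=(u-1)(u-\rho)$. For $z\ge0$, let $v_z(t)=\min\{e^z,1/t\}$. All integrals are over $t\in(0,1]$. Direct integration gives $\int v_z=1+z$ and $\int v_z^2=2e^z-1$, so

$$\int q(v_z)=2(e^z-1)-(1+\rho)z.\tag{11}$$

The right side is convex in $z$ and vanishes at $0$ and $\beta$. It is therefore nonpositive on $[0,\beta]$.

**Lemma 1.** *Let $u_i=\min\{C,k/(i-1)\}$ for $1\le i\le k$. If the mean of the $u_i$ lies in $[1,\alpha]$, then $\sum_iq(u_i)\le0$.*

*Proof:* Write the mean as $1+z$, and put $u(t)=u_{\lceil kt\rceil}$ and $v=v_z$. Wherever $u(t)<C$, we have $u(t)\ge1/t\ge v(t)$. Since $\int u=\int v$,

$$\int q(v)-\int q(u)=\int(v^2-u^2)\ge2\int u(v-u)=2\int(C-u)(u-v)\ge0.$$

Now apply (11). ∎

An NE exists by Theorem 1. Fix any NE and scale the values so that $\lambda=1$.

**Fairness.** Consider a channel with value $w$ and load $s\ge1$. By (10), $1/\ell_s\le w\le1/\ell_{s+1}$. We claim that

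$$Q(w):=\sum_{i=1}^sq\big(wg(i,s)\big)\le0.$$

*Case 1: the shares are equal.* Then $\ell_s=f_s/s$. By (7) and the choice of $s_0$, we have $f_s/s\le\rho f_{s+1}/(s+1)$. By (6), we also have $f_s/s\le\rho/(\alpha s)$. Thus (9) gives $\ell_s\le\rho\ell_{s+1}$. Every throughput on the channel lies in $[1,\rho]$, where $q\le0$.

*Case 2: the shares are unequal.* Then $s>s_0$, $f_s=1$ and $\alpha(s-1)>s$. Hence $\alpha s>s+1$, and (9) gives

$$\alpha(s-1)\le w\le\alpha s.$$

Since $Q$ is convex, it suffices to check the endpoints. At $w=\alpha s$, Lemma 1 applies with $k=s$ and mean $\alpha$. At $w=\alpha(s-1)$, the last user receives 1 and contributes zero. Lemma 1 applies to the others with $k=s-1$ and mean $\alpha-1/(s-1)\in[1,\alpha]$. This proves the claim.

Summing over channels and using the arithmetic–geometric mean inequality,

$$(1+\rho)\sum_nu_n\ge\sum_nu_n^2+\rho N\ge2\Big(\rho N\sum_nu_n^2\Big)^{1/2}.$$

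Hence $F\ge4\rho/(1+\rho)^2=J$.

**Efficiency.** By (10), each empty channel has value at most $1/\ell_1=1/\varphi$. Since $M<N$, there are fewer than $\sum_{m:s_m\ge1}(s_m-1)$ of them. Using $w_m\ell_{s_m}\ge1$, we get

$$\sum_mw_m\le\sum_{m:s_m\ge1}r_{s_m}w_mf_{s_m},\qquad r_s=\frac{1+(s-1)\ell_s/\varphi}{f_s}.$$

For $s\ge s_0$, (7) and (9) give $r_s\le1+1/(\alpha\varphi)$. For $s\le s_0$,

$$r_s=\frac1\varphi\left(1+\frac{\rho^{s-1}-1}{s}\right).$$

The inner fraction is zero at $s=1$. For $s\ge2$ it is the product of the increasing positive factors $(\rho^{s-1}-1)/(s-1)$ and $(s-1)/s$. Thus $r_s\le r_{s_0}$, and the same bound holds.

The total throughput is $\sum_{m:s_m\ge1}w_mf_{s_m}$, so $E\ge\alpha\varphi/(1+\alpha\varphi)$. ∎

## APPENDIX B
## PROOF OF THEOREM 3 AND COROLLARY 1

**Step 1: Reduction to a rank-based rule.** By diagonalization, there is a sequence of distinct channels along which $g_m(n,S)$ converges, for every $(n,S)$, to some $\bar g(n,S)$.

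Fix an integer $k$. Color each set $S$ of at most $k$ users by the vector of integers $\lfloor k\bar g(n,S)\rfloor$, listed by rank. Ramsey's theorem states that, for a finite coloring of the $s$-subsets of an infinite set, some infinite subset has all its $s$-subsets of one color. Apply it successively for $s=1,\ldots,k$.

Choose $k$ users from the resulting set, and then $k$ channels sufficiently far along the sequence. On these users and channels, all shares are within $2/k$ of an array $g^{(k)}(i,s)\in[0,1]$. Pass to a subsequence of $k$ along which these arrays converge entrywise. The limit $g(i,s)$ is a monotone rank-based rule.

This rule also permits $(\eta,J)$. Indeed, copy any given system onto the chosen users and channels for each large $k$, preserving address order. Each copy has an NE satisfying both bounds. There are finitely many profiles, so one occurs infinitely often. Its equilibrium inequalities and both bounds pass to the limit, where the total throughput is positive because $\eta>0$.

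We work with this limit rule from now on. We do not assume that it is ordered. Monotonicity implies that $\ell_s$ is nonincreasing and that every share is at most $\ell_1$. In particular, $\ell_1>0$. Moreover,

$$\text{the $i$th largest share among $s$ contenders is at most }\ell_i.\tag{12}$$

To see (12), keep only the $i$ users with the largest shares. No remaining share decreases, and the smallest becomes $\ell_i$.

Call a channel of value $1/\ell_1$ a *unit channel*. A user there receives at most 1, and exactly 1 if alone.

**Step 2: $L:=\limsup_s s\ell_s$ lies in $(0,1]$.** Clearly $s\ell_s\le1$. Take $N$ users, one channel of value $x=2N/\eta$, and $N-2$ unit channels. Choose an NE satisfying both bounds, and let $s$ be the load of the first channel.

The total throughput is at least $2N$, of which the unit channels supply at most $N$. The first channel thus supplies at least half. Cauchy–Schwarz gives $F\le4s/N$, so $s\ge JN/4$.

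For large $N$ we have $s\ge3$, so some unit channel is empty. Equilibrium then requires $x\ell_s\ge1$. Hence $s\ell_s\ge J\eta/8$ for arbitrarily large $s$, as required.

It follows that every $\ell_s$ is positive. Call $s$ a *break* if $\ell_s>\ell_{s+1}$. There are infinitely many breaks because $\ell_s\to0$.

**Step 3: The efficiency constraint.** Take $s\ge3$ users, one channel of value $x>1/\ell_s$, and $s-2$ unit channels. The first channel is strictly dominant for every user. Therefore $xf_s\ge\eta(x+(s-2)/\ell_1)$. Letting $x\downarrow1/\ell_s$ gives

$$f_s\ge\eta+\eta(s-2)\ell_s/\ell_1.$$

Since $f_s\le1$, we have $\eta<1$, and we may replace the first $\eta$ on the right by $\eta f_s$. Thus

$$f_s\ge A(s-2)\ell_s,\qquad A:=\frac{\eta}{(1-\eta)\ell_1}.\tag{13}$$

It remains to prove $\ell_1\le\varphi$ and $A\le\alpha$.

**Step 4: The fairness constraint.**

**Lemma 2.** *Let $s$ be a break, let $1/\ell_s<x<1/\ell_{s+1}$, and put $u_i=xg(i,s)$. If the mean $\bar u$ of these numbers is at least $2\rho/(1+\rho)$, then $\sum_iq(u_i)\le0$.*

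*Proof:* Fix a break $d\ge3$ and a value $y\in(1/\ell_d,1/\ell_{d+1})$. For positive integers $K,K'$, take $N=Ks+d+K'$ users and the following channels:

- $K$ channels of value $x$, each with quota $s$;
- one channel of value $y$, with quota $d$;
- $K'+1$ unit channels, each with quota 1.

Then $N>M$, and the quotas sum to $N+1$.

At any NE some channel is below its quota. Every user is already on that channel or can move there, so every user receives at least 1. Hence no channel of the first two kinds exceeds its quota.

At least $K'$ users are therefore on unit channels, and they receive exactly 1. Any of them would gain by joining a channel of the first two kinds that is below its quota. So those channels meet their quotas exactly.

Let $K,K'\to\infty$ with $Ks/N\to p$, where $p\in(0,1]$ satisfies $1+p(\bar u-1)=2\rho/(1+\rho)$. The mean throughput tends to $\mu=2\rho/(1+\rho)$. Since $F\ge J$, the limiting second moment is at most $\mu^2/J=\rho$. Using $q(1)=0$,

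$$\frac ps\sum_iq(u_i)=\lim\frac1N\sum_nq(u_n)\le\rho-(1+\rho)\mu+\rho=0.\qquad∎$$

**Step 5: $\ell_1\le\varphi$.** Suppose $\ell_s>\rho\ell_{s+1}$. Then $s$ is a break, and any $x\in(\rho/\ell_s,1/\ell_{s+1})$ makes every $u_i>\rho$. This contradicts Lemma 2. Hence

$$\ell_s\le\rho\ell_{s+1}\quad\text{for all }s.\tag{14}$$

It follows that $\ell_1\le\rho^{s-1}\ell_s\le\rho^{s-1}/s$ for every $s$.

**Step 6: $A\le\alpha$.** Suppose $A>\alpha$. Advancing an index $s$ to the first break at or after it does not decrease $s\ell_s$. We can therefore choose breaks $s\to\infty$ with $s\ell_s\to L$. For each, choose $x\in(1/\ell_s,1/\ell_{s+1})$ so that $x\ell_s\to1$. Then $x/s\to1/L$.

Sort the numbers $xg(i,s)$ as $u_1\ge\cdots\ge u_s$, and put $u(t)=u_{\lceil st\rceil}$. By (13),

$$\int u=xf_s/s\ge A-o(1).\tag{15}$$

By (6) and Lemma 2, $\int q(u)\le0$ for all large $s$ in the sequence.

Let $c=e^\beta$ and $v=v_\beta$. By (12) and the definition of $L$, uniformly for $1/c\le t\le1$,

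$$u(t)\le x\ell_{\lceil st\rceil}\le\frac{1+o(1)}t=v(t)+o(1).\tag{16}$$

Convexity gives $q(u)\ge q(v)+q'(v)(u-v)$, and $q'(v)=q'(c)-2(c-v)$. Also $\int q(v)=0$ by (11), and $\int v=\alpha$. Therefore

$$\int q(u)\ge q'(c)\left(\int u-\alpha\right)-2\int(c-v)(u-v).$$

The factor $c-v$ is bounded, nonnegative, and zero for $t\le1/c$. By (16), the last integral is at most $o(1)$. By (6), $q'(c)=2e^\beta-1-\rho>0$. Hence (15) gives

$$\int q(u)\ge q'(c)(A-\alpha)-o(1)>0$$

for large $s$, a contradiction.

We conclude that $\eta/(1-\eta)=A\ell_1\le\alpha\varphi$, which proves Theorem 3. ∎

**Proof of Corollary 1.** (a) Symmetry survives Step 1, so $f_s=s\ell_s$. Letting $s\to\infty$ in (13) gives $A\le1$, and hence $\eta/(1-\eta)\le\varphi$.

For attainment, use equal shares $f_s/s$ with $f_s$ from (7). This is (8) with $\alpha$ replaced by 1. Appendix A applies with that replacement, and Case 2 never occurs.

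(b) Fix a channel and write $h_{nk}=g_m(n,\{n,k\})$. Rule (2) is lossless and satisfies

$$h_{nk}h_{kj}h_{jn}=h_{kn}h_{jk}h_{nj},\qquad g_m(n,S)h_{kn}=g_m(k,S)h_{nk}.$$

These properties survive Step 1. With $\pi=g(1,2)$, the first identity becomes $\pi^2(1-\pi)=\pi(1-\pi)^2$. Since $\ell_2>0$, we get $\pi=1/2$. The second identity then gives $g(i,s)=1/s$.

Part (a) yields $\eta\le1/2$. Inequality (14) at $s=1$ yields $\rho\ge2$, that is, $J\le8/9$. ∎

## APPENDIX C
## PROOF OF THEOREM 4

Suppose a set of $s\ge3$ users has smallest share $\ell>0$ on some channel. Give that channel value $1/\ell$ and add $s-2$ channels of value 1. Placing all $s$ users on the first channel is an NE with efficiency $1/(1+(s-2)\ell)$. Therefore

$$(s-2)\ell\le(1-\eta)/\eta.\tag{17}$$

Now take $N$ users, one channel of value $\eta N$, and $N-2$ channels of value 1, with $N$ large. At an NE, the first channel has load $s\ge1$. If $s\le2$, then $F\le8/(\eta^2N)<J$. So $s\ge3$, and a channel of value 1 is empty.

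Every user therefore receives at least 1. The $N-s$ users outside the first channel must be alone, and the smallest share on the first channel satisfies $\eta N\ell\ge1$. By (17), $\sigma:=s/N\le1-\eta+2/N$, which is less than $\eta$ for large $N$.

Equalizing the throughputs on the first channel can only increase $F$. Computing the variance of the resulting two-valued vector gives

$$\frac1F-1\ge\frac{1-\sigma}{\sigma}\left(\frac{\eta-\sigma}{1+\eta-\sigma}\right)^2.$$

The right side decreases in $\sigma$ on $(0,\eta)$. At $\sigma=1-\eta$ it equals $1/(4\eta(1-\eta))-1$. Letting $N\to\infty$ proves the theorem. ∎
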